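# A Short Proof of the Maximum Principle for Fully Coupled Forward-Backward Stochastic Systems with Jumps and a Convex Terminal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Wei's maximum principle for fully coupled forward-backward systems with jumps whose terminal state is confined to a convex set. As in Wei's work, the problem is taken in its backward formulation, with continuously differentiable Lipschitz dynamics and terminal map, and with continuously differentiable costs whose gradients grow at most linearly. One application of Itô's product rule differentiates the cost and the constraint at the optimum. A finite-dimensional contraction and a separating hyperplane then give the multipliers. No variational equation, penalty function, or Ekeland principle is used. The three cost multipliers of the original theorem can be taken equal, and the convex set need not be closed. We end with a linear quadratic example.

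## 1. Introduction

An investor who may not go bankrupt must end with nonnegative wealth in almost every scenario, including those in which prices jump. If utility is recursive and feeds back into wealth, the model is a fully coupled forward-backward stochastic differential equation (FBSDE) with jumps and an almost sure constraint on the terminal state. This paper concerns the necessary condition for optimality in such problems.

Conditions of this kind are called stochastic maximum principles; see Yong and Zhou [1] for their history. After Pardoux and Peng [2] solved nonlinear backward stochastic differential equations (BSDEs), Peng [3] obtained a maximum principle for forward-backward systems. In the presence of jumps, forward systems were treated by Tang and Li [4], and forward-backward systems by Øksendal and Sulem [5] and Shi [6], among others.

An almost sure terminal constraint can be handled by making the terminal state the control, so that the initial condition becomes a finite-dimensional constraint. This idea appears in El Karoui, Peng, and Quenez [7] and Bielecki et al. [8]. It was developed into the terminal perturbation method by Ji and Zhou [9] and Ji and Peng [10]. Ji and Wei [11] applied it to fully coupled systems, and Wei [12, Theorem 7] proved the version with jumps that we consider here.

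The proofs we know for such nonlinear problems follow one scheme; besides [9, 12], see [13, 14]. One introduces a variational equation and proves that difference quotients of the state converge to its solution. One then applies Ekeland's principle [15] to a penalty function, differentiates the penalty at the approximate minimizers (in eight sign cases in [12]), and passes to the limit in both the multipliers and the variational equations.

Our proof contains none of these steps. We pair the difference of two actual trajectories with the adjoint process at the optimum. The resulting identity shows that the map

$$\text{terminal state}\ \longmapsto\ (\text{initial state},\ \text{cost})\in\mathbb R^{n+1}$$

is strictly differentiable at the optimum, with a derivative already expressed by the adjoint process. The only estimate on the state that it needs is Lipschitz dependence on the terminal value. The multipliers then come from an elementary argument in $\mathbb R^{n+1}$, which we give in full.

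Both ingredients have classical sources. The identity is of the type of Rozonoer's increment formula [16], familiar from proofs of sufficient maximum principles such as [17]. Deriving multipliers from a fixed point and separation is the method of Halkin [18] and others. The use of successive approximation goes back to Lyusternik and Graves [19]; see Magaril-Il'yaev [20] for a version on cones. In stochastic control, Backhoff and Silva [21] identify adjoint processes with Lagrange multipliers, and Frankowska and Lü [22] treat constraints in expectation by set-valued analysis and separation. Both papers linearize the state equation. Our contribution is to combine the two classical ingredients so that this linearization is unnecessary.

Section 2 collects the preliminaries and formulates the problem. The proof of the maximum principle occupies Subsections 2.3–2.5. Section 3 treats a linear quadratic model.

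## 2. Preliminaries

Fix $T>0$. Let $B$ be a $d$-dimensional Brownian motion and $\mu$ an independent Poisson random measure on $\mathbb R^+\times E$, where $E=\mathbb R^\ell\setminus\{0\}$, with Lévy measure $\lambda$. Write $\tilde\mu(dt\,de)=\mu(dt\,de)-\lambda(de)\,dt$. The filtration $(\mathcal F_t)$ is the completed natural one, so $\mathcal F_0$ is trivial.

We use the following spaces:

- $L^2(\mathcal F_T)$, the square-integrable $\mathcal F_T$-measurable random vectors;
- $\mathcal S^2$, the adapted càdlàg processes with square-integrable supremum;
- $\mathcal M^2$, the predictable processes, with values in a separable Hilbert space, that are square integrable for $P\otimes dt$;
- $L^2_\lambda(\mathbb R^N)=L^2(E,\lambda;\mathbb R^N)$ and $\mathbb H=\mathbb R^N\times\mathbb R^{N\times d}\times L^2_\lambda(\mathbb R^N)$.

The norms of $L^2(\mathcal F_T)$ and $\mathcal M^2$ are written $\|\cdot\|$. Norms in Euclidean spaces and in $\mathbb H$ are written $|\cdot|$.

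We recall the basic theory of Lipschitz equations; see [4, 23] for (i) and [24] for (ii).

**Lemma 1.** *(i) Let $f:\Omega\times[0,T]\times\mathbb H\to\mathbb R^N$ be predictable and uniformly Lipschitz in its last variable, with $f(\cdot,0)\in\mathcal M^2$. For each $\zeta\in L^2(\mathcal F_T)$, the BSDE*

$$dX(t)=-f(t,\Theta(t))\,dt+Z(t)\,dB_t+\int_E Q(t,e)\,\tilde\mu(dt\,de),\qquad X(T)=\zeta,\tag{1}$$

*where $\Theta(t)=(X(t-),Z(t),Q(t,\cdot))$, has a unique solution with $X\in\mathcal S^2$ and $\Theta\in\mathcal M^2$. The solutions for $\zeta$ and $\zeta'$ satisfy*

$$|X(0)-X'(0)|+\|\Theta-\Theta'\|\le C\|\zeta-\zeta'\|.\tag{2}$$

*(ii) Let $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3):\Omega\times[0,T]\times\mathbb R^N\to\mathbb H$ be predictable and uniformly Lipschitz in its last variable, with $\Gamma(\cdot,0)\in\mathcal M^2$. The forward equation with drift $\Gamma_1$, diffusion coefficient $\Gamma_2$, and compensated jump coefficient $\Gamma_3$ has a unique solution in $\mathcal S^2$ for each initial point.*

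All error terms will be controlled by the next lemma. It is a standard consequence of the continuity of superposition operators [25]; compare [21, Lemma 4.2].

**Lemma 2.** *Let $(S,\nu)$ be a finite measure space and $V$ a separable Hilbert space. Let $\varphi:S\times V\to\mathbb R$ be measurable in $s$ and $C^1$ in $w$, with $|\nabla\varphi(s,w)|\le\kappa(s)+C|w|$ for some $\kappa\in L^2(\nu)$. Then, as $w,w'\to w^*$ in $L^2(\nu;V)$,*

$$\int_S\big[\varphi(w)-\varphi(w')-\langle\nabla\varphi(w^*),w-w'\rangle\big]\,d\nu=o\big(\|w-w'\|_{L^2(\nu)}\big).$$

*Proof.* By the fundamental theorem of calculus and the Cauchy–Schwarz inequality, the absolute value of the integral is at most

$$\|w-w'\|_{L^2(\nu)}\ \sup_{0\le\tau\le1}\big\|\nabla\varphi\big(w'+\tau(w-w')\big)-\nabla\varphi(w^*)\big\|_{L^2(\nu)}.$$

It therefore suffices that $w\mapsto\nabla\varphi(w)$ be continuous on $L^2(\nu;V)$. Every sequence that converges in $L^2$ has a subsequence that converges almost everywhere and is dominated by an $L^2$ function. Along this subsequence the gradients converge in $L^2$, by the growth bound and dominated convergence. This proves continuity. ∎

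### 2.1. Problem Formulation

The controls are processes $u,v\in\mathcal M^2$ with values in $\mathbb R^{n\times d}$ and $L^2_\lambda(\mathbb R^n)$. The states $x$ and $y$ take values in $\mathbb R^n$ and $\mathbb R^m$. With $\Pi(t)=(x(t-),y(t-),z(t),k(t,\cdot))$, the system is

$$\begin{aligned}
dx(t)&=\bar b(t,\Pi,u,v)\,dt+\bar\sigma(t,\Pi,u)\,dB_t\\
&\quad+\int_E\bar h\big(t,e,x(t-),y(t-),z(t),k(t,e),v(t,e)\big)\,\tilde\mu(dt\,de),\\
dy(t)&=-\bar g(t,\Pi,u,v)\,dt+z(t)\,dB_t+\int_Ek(t,e)\,\tilde\mu(dt\,de),\\
x(0)&=a,\qquad y(T)=\Phi(x(T)).
\end{aligned}\tag{3}$$

The coefficients are Borel functions, and $K\subseteq\mathbb R^n$ is a convex set.

**Problem I.** Among all controls and square-integrable solutions of (3) with $x(T)\in K$ a.s., minimize

$$\mathbb E\Big[\int_0^T\bar l(t,\Pi,u,v)\,dt+\psi(x(T))+\gamma(y(0))\Big].$$

We number the assumptions as in [12]. The monotonicity condition (H₁) of that paper ensures that (3) is uniquely solvable for every control. We shall not need it.

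**(H₂)** At zero state and control, $\bar b,\bar\sigma,\bar g$ are square integrable in $t$, $\bar h$ is square integrable for $dt\otimes\lambda$, and $\bar l$ is integrable in $t$.

**(H₃)** All coefficients are $C^1$ in the state and control variables. The derivatives of $\bar b,\bar\sigma,\bar h,\bar g,\Phi$ are bounded. Those of $\bar l,\psi,\gamma$ grow at most linearly, uniformly in $t$.

**(H₄)** For some $\alpha>0$ and all values of the other arguments,
$$|\bar\sigma(\ldots,u)-\bar\sigma(\ldots,u')|\ge\alpha|u-u'|,\qquad|\bar h(\ldots,v)-\bar h(\ldots,v')|\ge\alpha|v-v'|.$$

Two points are implicit in [12]. First, $\Phi$ is not listed in (H₃) there, although its regularity is used in both the statement and the proof of the theorem. Second, the bound on $\bar h$ is understood to hold also in the space where the jump coefficient lives: the map $(x,y,z,k,v)\mapsto\bar h(t,\cdot,x,y,z,k(\cdot),v(\cdot))$ is Lipschitz into $L^2_\lambda$, uniformly in $t$. This is automatic when $\lambda(E)<\infty$.

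### 2.2. Backward Formulation

We follow the change of variables in [9, 12]. Consider a $C^1$ self-map of a Euclidean space that satisfies the lower bound in (H₄). It is injective and has closed range. Its derivative has an inverse of norm at most $1/\alpha$, so its range is also open. Hence it is a diffeomorphism.

We can therefore solve $p=\bar\sigma(\ldots,u)$ for $u$, and $q(e)=\bar h(\ldots,v(e))$ for $v(e)$. Put $N=n+m$ and

$$\theta=\big((x,y),(p,z),(q,k)\big)\in\mathbb H,\qquad\Lambda(t,\theta)=(x,y,z,k,u,v).$$

Define $b=-\bar b(t,\Lambda)$, $g=\bar g(t,\Lambda)$, $l=\bar l(t,\Lambda)$, and $f=(b,g)$. In the variables $X=(x,y)$, $Z=(p,z)$, $Q=(q,k)$, system (3) becomes the single BSDE (1) with

$$\zeta=(\xi,\Phi(\xi)),\qquad\xi=x(T),$$

together with the requirement $x(0)=a$. We mark the solution of this BSDE by a superscript $\xi$ and set

$$U=\{\xi\in L^2(\mathcal F_T):\xi\in K\text{ a.s.}\},\qquad J(\xi)=\mathbb E\Big[\int_0^Tl(t,\Theta^\xi(t))\,dt+\psi(\xi)\Big]+\gamma(y^\xi(0)).$$

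**Problem II.** Minimize $J(\xi)$ over all $\xi\in U$ with $x^\xi(0)=a$.

Wei's theorem is a statement about Problem II. We prove it under the following assumption alone, in which $f$ and $l$ may be random and predictable, and $\Phi$ may be random and $\mathcal F_T$-measurable.

**(A)** The functions $f,l,\Phi,\psi,\gamma$ are $C^1$ in the state variables. For some constant $C$ and some $\kappa\in\mathcal M^2$,

$$|D_\theta f|+|\Phi_x|\le C,\quad|\nabla_\theta l(t,\theta)|\le\kappa(t)+C|\theta|,\quad|\psi_x(x)|\le C(1+|x|),\quad|\gamma_y(y)|\le C(1+|y|).$$

Moreover, $f(\cdot,0)\in\mathcal M^2$, $\Phi(0)\in L^2(\mathcal F_T)$, and $\mathbb E\int_0^T|l(t,0)|\,dt<\infty$.

In [12] it is asserted without proof that $b,g,l$ inherit the regularity of the original coefficients. We check this for completeness. The check is not used again.

**Lemma 3.** *Assumptions (H₂)–(H₄) imply (A), and under them Problems I and II are equivalent.*

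*Proof.* By (H₄), pointwise on $E$, we have $\alpha|v|\le|\bar h(t,\cdot,0)|$ at $\theta=0$, and for two points $\theta,\theta'$,

$$\alpha|v-v'|\le|q-q'|+|\bar h(t,\cdot,x,y,z,k,v')-\bar h(t,\cdot,x',y',z',k',v')|.$$

The analogous bounds hold for $u$. Thus $\Lambda$, which is Borel because its graph is, is uniformly Lipschitz in $\theta$, and $\Lambda(\cdot,0)$ is square integrable. The change of variables therefore preserves square integrability in both directions. It also preserves the cost, which gives the equivalence. The bounds in (A) follow as well, once we know that $f$ and $l$ are $C^1$.

Fix $t$. By the implicit function theorem, $u$ is $C^1$ in $\theta$, and $v(e)$ is $C^1$ in $(x,y,z,k(e),q(e))$, with uniformly bounded derivatives. Recall that a bounded sequence in $L^2_\lambda$ that converges almost everywhere converges weakly. So the difference quotients of $\Lambda$ in a direction $\delta$ converge weakly to the pointwise derivative $\Lambda'(\theta)\delta$, and the operators $\Lambda'(\theta)$ are uniformly bounded.

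For fixed $w$, the map $\theta\mapsto\Lambda'(\theta)^\top w$ is norm continuous. To see this, pass to a subsequence along which $k$ and $q$ converge almost everywhere. Use dominated convergence for the derivatives of $v$ in $(k,q)$, and weak convergence for its derivatives in the finitely many coordinates $(x,y,z)$.

Hence, for any scalar $C^1$ function $\varphi$, the composition $\varphi\circ\Lambda$ has the continuous Gâteaux gradient $\Lambda'(\theta)^\top\nabla\varphi(\Lambda(\theta))$, and so is $C^1$. Apply this to $\bar l$ and to the components of $\bar b$ and $\bar g$. ∎

### 2.3. Adjoint Equation

From now on assume (A). Fix $\xi^*\in U$, and mark its state by a star. For $h=(h_0,h_1)\in\mathbb R^n\times\mathbb R$, define the Hamiltonian

$$H(t,\theta,\pi)=\langle\pi,f(t,\theta)\rangle+h_1l(t,\theta),\qquad\pi=(\pi^1,\pi^2)\in\mathbb R^n\times\mathbb R^m.$$

The adjoint equation is

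$$\begin{aligned}
d\pi(t)&=H_X^*(t)\,dt+H_Z^*(t)\,dB_t+\int_EH_Q^*(t,e)\,\tilde\mu(dt\,de),\\
\pi(0)&=\big(h_0,\ h_1\gamma_y(y^*(0))\big),
\end{aligned}\tag{4}$$

where $\nabla H^*(t)=(H_X^*,H_Z^*,H_Q^*)(t)\in\mathbb H$ is the gradient of $H$ in $\theta$ at $(t,\Theta^*(t),\pi(t-))$.

Written out, the coefficients of (4) are $b_j^\top\pi^1+g_j^\top\pi^2+h_1l_j$, with $j=x,p,q$ in the equation for $\pi^1$ and $j=y,z,k$ in the equation for $\pi^2$. Thus $(\pi^1,\pi^2)$ is the pair $(m,n)$ of [12, equation (38)] with $h_2=h_3=h_1$.

By Lemma 1(ii), equation (4) has a unique solution in $\mathcal S^2$. By uniqueness, this solution is linear in $h$. So is

$$G_h=\pi^1(T)+\Phi_x(\xi^*)^\top\pi^2(T)+h_1\psi_x(\xi^*)\in L^2(\mathcal F_T).$$

We may therefore define a map $F$ and a linear map $A$, both from $L^2(\mathcal F_T)$ to $\mathbb R^{n+1}$, by

$$F(\xi)=\big(x^\xi(0),J(\xi)\big),\qquad\langle h,A\eta\rangle=\mathbb E\langle G_h,\eta\rangle\quad\text{for all }h\in\mathbb R^{n+1}.$$

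**Lemma 4.** *Under (A), as $\xi,\xi'\to\xi^*$ in $L^2(\mathcal F_T)$,*

$$F(\xi)-F(\xi')=A(\xi-\xi')+o(\|\xi-\xi'\|).\tag{5}$$

*Proof.* Since $F$ has finitely many components, it suffices to prove (5) after pairing with a fixed $h$. Let $\Delta$ denote the value of a quantity at $\xi$ minus its value at $\xi'$, with the process $\pi$ held fixed. Itô's product rule, applied to (1) and (4), gives

$$\mathbb E\langle\pi(T),\Delta X(T)\rangle-\langle\pi(0),\Delta X(0)\rangle=\mathbb E\int_0^T\big[\langle\nabla H^*,\Delta\Theta\rangle-\langle\pi,\Delta f\rangle\big]\,dt.$$

Here the stochastic integrals have mean zero by the Burkholder–Davis–Gundy inequality, since each integrand is the product of an $\mathcal S^2$ process and an $\mathcal M^2$ process. The jump covariation may be replaced by its compensator because $\langle H_Q^*,\Delta Q\rangle$ is integrable for $P\otimes dt\otimes\lambda$.

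Put $\beta(x)=\langle\pi^1(T),x\rangle+\langle\pi^2(T),\Phi(x)\rangle+h_1\psi(x)$, so that $\nabla\beta(\xi^*)=G_h$. Solve the last display for $\langle h_0,\Delta x(0)\rangle$ and add $h_1\Delta J$. This gives the exact identity

$$\begin{aligned}
\langle h,\Delta F-A\Delta\xi\rangle
={}&\mathbb E\big[\Delta\beta-\langle\nabla\beta(\xi^*),\Delta\xi\rangle\big]\\
&+\mathbb E\int_0^T\big[\Delta H-\langle\nabla H^*,\Delta\Theta\rangle\big]\,dt\\
&+h_1\big[\Delta\gamma-\langle\gamma_y(y^*(0)),\Delta y(0)\rangle\big].
\end{aligned}\tag{6}$$

Each line on the right is a remainder of the form in Lemma 2. The functions are $\beta$ on $\Omega$, $H(t,\cdot,\pi(t-))$ on $\Omega\times[0,T]$, and $h_1\gamma$ on a one-point space. The growth condition holds because $\pi\in\mathcal S^2$ and

$$|\nabla\beta(x)|\le C\big(1+|\pi(T)|+|x|\big),\qquad|\nabla_\theta H(t,\theta,\pi(t-))|\le C\big(|\pi(t-)|+\kappa(t)+|\theta|\big).$$

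Finally, $\xi\mapsto(\Theta^\xi,y^\xi(0))$ is Lipschitz, by (2) and the bound on $\Phi_x$. So all three lines are $o(\|\Delta\xi\|)$. ∎

### 2.4. Variational Inequality

**Theorem 5.** *Assume (A), and let $\xi^*$ be optimal for Problem II. There is $h=(h_0,h_1)\ne0$ with $h_1\ge0$ such that*

$$\mathbb E\langle G_h,\xi-\xi^*\rangle\ge0\qquad\text{for all }\xi\in U.\tag{7}$$

*Proof.* The set $D=A(U-\xi^*)\subseteq\mathbb R^{n+1}$ is convex and contains $0$. We claim that its interior does not meet the ray $\{(0,-s):s>0\}$.

Suppose that $c=(0,-s)$, with $s>0$, is interior to $D$. Choose an $(n+1)$-simplex in $D$ that contains a closed ball $\mathbb B$ with center $c$ and radius $r>0$. For each vertex, choose a preimage under $A$ in $U-\xi^*$, and extend this choice to an affine map $R$. Then

$$R(w)\in U-\xi^*,\qquad AR(w)=w\qquad(w\in\mathbb B).$$

For $0<\rho\le1$ and $w\in\mathbb B$, the point $\xi_\rho(w)=\xi^*+\rho R(w)$ lies in $U$ by convexity. Set

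$$\Psi_\rho(w)=c+w-\rho^{-1}\big[F(\xi_\rho(w))-F(\xi^*)\big].$$

The map $R$ is bounded and Lipschitz on $\mathbb B$. Apply (5) to the pairs $(\xi_\rho(w),\xi^*)$ and $(\xi_\rho(w),\xi_\rho(w'))$. For small $\rho$ we obtain

$$|\Psi_\rho(w)-c|\le r,\qquad|\Psi_\rho(w)-\Psi_\rho(w')|\le\tfrac12|w-w'|\qquad(w,w'\in\mathbb B).$$

So $\Psi_\rho$ is a contraction of $\mathbb B$. At its fixed point $w$,

$$F(\xi_\rho(w))=F(\xi^*)+\rho c=\big(a,\ J(\xi^*)-\rho s\big).$$

This contradicts optimality and proves the claim.

If $D$ has interior points, separate its interior from the ray. Since $D$ lies in the closure of its interior, we get $h\ne0$ with $\langle h,w\rangle\ge-sh_1$ for all $w\in D$ and $s>0$. Taking $w=0$ gives $h_1\ge0$, and letting $s\to0$ gives $\langle h,w\rangle\ge0$ on $D$.

If $D$ has no interior points, it lies in a hyperplane through $0$. Take for $h$ a normal vector with $h_1\ge0$.

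In both cases (7) follows from the definition of $A$. ∎

### 2.5. Maximum Principle

We can now prove the main theorem.

**Theorem 6.** *Assume (A); in particular, it suffices to assume (H₂)–(H₄) as stated in Subsection 2.1. Let $K$ be convex and let $\xi^*$ be optimal for Problem II. There are $h_0\in\mathbb R^n$ and $h_1\ge0$, not both zero, such that for every $\xi\in U$,*

$$\big\langle\pi^1(T)+\Phi_x(\xi^*)^\top\pi^2(T)+h_1\psi_x(\xi^*),\ \xi-\xi^*\big\rangle\ge0\quad\text{a.s.},\tag{8}$$

*where $(\pi^1,\pi^2)$ solves (4).*

*Proof.* Take $h$ from Theorem 5. Given $\xi\in U$, let $O=\{\langle G_h,\xi-\xi^*\rangle<0\}\in\mathcal F_T$. The random variable $\xi\mathbf 1_O+\xi^*\mathbf 1_{O^c}$ belongs to $U$, so (7) gives

$$\mathbb E\big[\mathbf 1_O\langle G_h,\xi-\xi^*\rangle\big]\ge0.$$

Hence $P(O)=0$. ∎

**Corollary 7.** *In Theorem 6, almost surely, $\langle G_h,x-\xi^*\rangle\ge0$ for all $x\in K$ simultaneously. In particular, $G_h=0$ a.s. on $\{\xi^*\in\operatorname{int}K\}$.*

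*Proof.* Apply (8) to the constants in a countable dense subset of $K$, and use continuity in $x$. When $\xi^*(\omega)$ is interior to $K$, the vectors $x-\xi^*(\omega)$ point in every direction. ∎

**Remark 8.** Theorem 7 of [12] asserts (8) with separate multipliers $h_1,h_2,h_3\ge0$ for $\psi,\gamma,l$, subject to $(h_0,h_1,h_2,h_3)\ne0$. It follows from Theorem 6 by setting $h_2=h_3=h_1$. Equality of these multipliers carries information: when $l\equiv0$, the choice $(0,0,0,1)$ satisfies the original conclusion at every $\xi^*$, optimal or not. Also, our proof never uses completeness of $U$, so $K$ need not be closed.

## 3. Application: A Linear Quadratic Problem with Nonnegative Terminal State

Consider a model of the type in [12, Section 3]. Let $n=m=d=1$, let $f(t,\theta)$ be linear in $\theta$ with uniformly bounded operator norm, and take

$$\Phi(x)=x,\qquad K=[0,\infty),\qquad J(\xi)=\mathbb E[\xi^2]+y^\xi(0)^2.$$

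Then (A) holds. Suppose that $\xi^*$ is optimal and that $a$ is an interior point of the interval $\{x^\xi(0):\xi\in U\}$.

The map $\xi\mapsto x^\xi(0)$ is linear, so by (5) it equals the first component of $A$. If $h_1$ were zero, (7) would give $h_0(x^\xi(0)-a)\ge0$ on $U$ with $h_0\ne0$, contrary to the assumption on $a$. We may therefore normalize $h_1=1$.

By Corollary 7, the random variable $\pi^1(T)+\pi^2(T)+2\xi^*$ is nonnegative and vanishes where $\xi^*>0$. Therefore

$$\xi^*=\tfrac12\max\big\{0,\ -\pi^1(T)-\pi^2(T)\big\}\quad\text{a.s.},$$

where $\pi$ solves (4) with $l=0$ and $\pi(0)=(h_0,2y^*(0))$ for some $h_0\in\mathbb R$.
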